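\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\coeff}[1]{\mathrm{coeff}\!\left[#1\right]}
\newcommand{\COMP}{\mathsf{COMP}}
\newcommand{\DD}{\mathsf{DD}}
\newcommand{\Creg}{\mathscr{P}^{(n)}_{\ell,r}}
\newcommand{\Cirreg}{\mathscr{P}^{(n)}_{\Lambda,\mathrm{P}}}

\begin{document}

\title{A Recoloring Proof of the Ensemble Average Enumerators for Group Testing with Sparse Pooling Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the exact ensemble average error enumerators that Ben Yacoub, Liva, Paolini, and Chiani obtained for noiseless non-adaptive group testing. Each step of a detector is viewed as a reversible recoloring of the edges of the pooling graph, which changes the node generating functions by one substitution rule. Two applications of the rule give the enumerators for combinatorial orthogonal matching pursuit, and two more give those for definite defective detection. No prior classification of the edges is needed. Regular and irregular ensembles are covered at every finite length, and the false alarm and misdetection probabilities follow.
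\end{abstract}

\section{Introduction}

Group testing \cite{dorfman} finds the few defective members of a large population by testing pools of items. Two of the simplest non-adaptive detectors are combinatorial orthogonal matching pursuit (COMP) \cite{KS,chan} and definite defective (DD) detection \cite{ABJ}. COMP clears every item seen in a negative test and declares the rest defective, so its only errors are false alarms (FAs). DD declares an item defective only when some positive test has no other explanation, so its only errors are misdetections (MDs). For both detectors, and for regular and irregular pooling graph ensembles, Ben Yacoub, Liva, Paolini, and Chiani \cite[Lemmas 1--4]{BLPC} found the exact average number of defective sets of a given size that cause a given number of errors. Their proof, the only one we know of, consists of four enumerations. Each classifies the edges by the final state of the detector (for DD, six edge types at two types of positive tests) and works out which combinations are allowed at each kind of node. Such an argument also relies on a converse, left implicit in \cite{BLPC}: every locally allowed assignment of types comes from exactly one defective set.

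In this paper, we obtain all four formulas from one substitution rule (Lemma~\ref{lem:rec}), applied four times to the trivial pair $x^d+y^d$, $(x+y)^d$. The rule replaces the classification, the case analysis at the nodes, and the converse. The formulas are those of \cite{BLPC}, whose edge types reappear as our final colors. The closing average over the ensemble (Lemma~\ref{lem:avg}) is the standard socket count of coding theory \cite{BM,DRU}, also used in \cite{wadayama,BLPC}. Marking by the substitution $a\to a+a'$ is a classical device \cite{FS}. Recording the run of a local algorithm on the edges is familiar from the dynamical cavity method \cite{BHZ}, and message labels are used to count graphs with a given core in \cite{CCKS}. For Bernoulli designs, exact stage-by-stage analyses of DD and COMP appear in \cite{ABJ,YDJ}. No result of these works is assumed below.

\section{Preliminaries}

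\subsection{Main Definitions}

There are $n$ items and $m$ tests. The set $\mathcal I$ of defective items is called the \emph{pattern}. Each item belongs to it with probability $\delta\in(0,1)$, independently of the other items and of the pools. A test is positive if and only if it contains a defective item.

\smallskip
\textit{Notation}: The coefficient of a monomial $M$ in $F$ is $\coeff{F,M}$. Unrestricted sums run over non-negative integers, omitting terms with a negative exponent or multinomial entry.

\smallskip
\textit{Pooling Graphs}: Items are left nodes and tests are right nodes. In the ensemble $\Cirreg$, there are $n\Lambda_d$ left nodes and $m\mathrm P_d$ right nodes of each degree $d\ge1$. A node of degree $d$ has $d$ numbered sockets. Each side has $N$ sockets in all, and the edges form a uniformly random matching between the two sides, as in \cite{wadayama}. The regular ensemble $\Creg$ has left degree $\ell$ and right degree $r$, so that $N=n\ell=mr$. Parallel edges are allowed and are counted with multiplicity. Section~\ref{sec:ex} shows that the formulas of \cite{BLPC} require this convention.

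\smallskip
\textit{COMP Detection Algorithm}: An item with no edge to a negative test is a possible defective (PD). COMP outputs the set of PD items.

\smallskip
\textit{DD Detection Algorithm}: Call a positive test \emph{solving} if exactly one of its edges leads to a PD item. That item must be defective. DD outputs the PD items that lie in a solving test.

\smallskip
For either detector, $A_{a,j}$ is the ensemble average number of patterns of size $a$ that cause exactly $j$ errors.

\subsection{Edge Colorings}

Colors are formal variables. When the edges are colored, each node \emph{reads} the word formed by the colors at its sockets. All our sets of words are closed under permuting positions. Such a set $f$ is determined by the polynomials $f_d$, where $f_d$ is the sum of its words of length $d$, and we identify $f$ with the formula for $f_d$. Thus $(x+y)^d-y^d$ is the set of words in $x,y$ with at least one $x$, and $dxy^{d-1}$ is the set with exactly one.

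A coloring is \emph{admissible} for $(f,g)$ if all left nodes read words of $f$ and all right nodes read words of $g$. Consider a procedure that colors the edges, given the graph and the pattern. The pair $(f,g)$ \emph{describes} the procedure if, on every graph, the procedure is a bijection from patterns to admissible colorings.

We start by coloring the edges of defective items $x$ and all other edges $y$. This procedure is described by
\begin{equation}\label{eq:start}
f=x^d+y^d,\qquad g=(x+y)^d .
\end{equation}

\begin{lemma}[Recoloring rule]\label{lem:rec}
Let $(f,g)$ describe a procedure, and let $W$ be a subset of $g$. Give some colors $a$ distinct new copies $a'$, and append the following step: each right node that reads a word of $W$ recolors its edges by $a\to a'$. The extended procedure is described by
\[
\tilde f=f|_{a\to a+a'},\qquad \tilde g=g-W+W|_{a\to a'} .
\]
The same holds with the two sides exchanged.
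\end{lemma}

\begin{proof}
The step maps the words of $g$ bijectively onto those of $\tilde g$, and erasing the primes inverts it. Every edge has exactly one right end. So the step, still inverted by erasing, is a bijection from the colorings with all right words in $g$ to those with all right words in $\tilde g$. Finally, $\tilde f$ consists of the words that erase to a word of $f$. Hence a left node reads a word of $\tilde f$ after the step if and only if it read a word of $f$ before.
\end{proof}

\begin{lemma}[Ensemble average]\label{lem:avg}
Let $(f,g)$ describe a procedure with colors $\mathbf c=(c_1,\dots,c_s)$. Mark two disjoint subsets of $f$ by factors $t_1$ and $t_2$, and put $F=\prod_d f_d^{\,n\Lambda_d}$ and $H=\prod_d g_d^{\,m\mathrm P_d}$. The average number of patterns for which $i$ left nodes read a word marked $t_1$ and $j$ read a word marked $t_2$ is
\begin{equation}\label{eq:S}
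S_{i,j}(f,g)=\sum_{\kappa}
\frac{\coeff{F,t_1^it_2^j\mathbf c^{\kappa}}\,\coeff{H,\mathbf c^{\kappa}}}
{\binom{N}{\kappa_1,\dots,\kappa_s}},
\end{equation}
where $\mathbf c^\kappa=c_1^{\kappa_1}\cdots c_s^{\kappa_s}$ and $\kappa_1+\dots+\kappa_s=N$.
\end{lemma}

\begin{proof}
We may count admissible colorings instead of patterns. The numerator counts the ways to color the left and the right sockets separately, with allowed words, the required marks, and color counts $\kappa$. Such a choice is an edge coloring exactly when the matching preserves colors, which has probability $\kappa_1!\cdots\kappa_s!/N!$.
\end{proof}

\section{COMP Detection Analysis}

In this section, two recolorings give the COMP enumerators, and with them the average FA probability.

\begin{lemma}[Average enumerators under COMP]\label{lem:comp}
For the regular ensemble $\Creg$,
\begin{multline}\label{eq:compreg}
A^{\COMP}_{i,j}=\binom{n}{i,j,h}\sum_b\binom mb
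\coeff{\big((1+y)^\ell-y^\ell\big)^h,y^e}\\
\times\frac{\coeff{\big((1+u+y)^r-(u+y)^r\big)^b,u^{j\ell}y^e}}
{\binom{N}{i\ell,\;j\ell,\;e,\;(m-b)r}},
\end{multline}
where $h=n-i-j$ and $e=br-(i+j)\ell$. For the irregular ensemble $\Cirreg$, we have $A^{\COMP}_{i,j}=S_{i,j}(f,g)$ with
\begin{equation}\label{eq:comp}
\begin{aligned}
f&=t_1x^d+t_2u^d+(y+z)^d-y^d,\\
g&=z^d+(x+u+y)^d-(u+y)^d .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Start from \eqref{eq:start} and apply Lemma~\ref{lem:rec} twice.

\emph{Step 1.} The negative tests are the right nodes that read $y^d$. Let them recolor $y\to z$. This gives
\[
f=x^d+(y+z)^d,\qquad g=z^d+(x+y)^d-y^d .
\]

\emph{Step 2.} The false alarms are the left nodes that still read $y^d$. Let them recolor $y\to u$. This gives \eqref{eq:comp} without the marks.

Defective items now read $x^d$ and false alarms read $u^d$, so Lemma~\ref{lem:avg} gives $A^{\COMP}_{i,j}=S_{i,j}(f,g)$.

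The regular formula is this one written out. The coefficient of $t_1^it_2^j$ in $F=f_\ell^{\,n}$, and the polynomial $H=g_r^{\,m}$, are
\begin{gather*}
\tbinom{n}{i,j,h}\,x^{i\ell}u^{j\ell}\big((y+z)^\ell-y^\ell\big)^h,\\
\textstyle\sum_b\binom mb z^{(m-b)r}\big((x+u+y)^r-(u+y)^r\big)^b .
\end{gather*}
In a common monomial, $(x,u,y,z)$ therefore have exponents $(i\ell,j\ell,e,(m-b)r)$. By homogeneity we may set $z=1$ in the first bracket and $x=1$ in the second, and \eqref{eq:S} becomes \eqref{eq:compreg}.
\end{proof}

These are Lemmas 1 and 2 of \cite{BLPC}. In the latter, $z$ is set to $1$ and $x,u,y$ are the variables numbered $1,2,3$.

\subsection{False Alarm Probability}

A pattern of size $i$ has probability $\delta^i(1-\delta)^{n-i}$, and the empty pattern causes no false alarm. Reading $0/0$ as $0$, the expected fraction of non-defective items that COMP outputs is therefore
\begin{equation}\label{eq:pfa}
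P^{\COMP}_{\mathsf{FA}}=\sum_{i=1}^n\sum_{j=1}^{n-i}\frac{j}{n-i}\,
A^{\COMP}_{i,j}\,\delta^i(1-\delta)^{n-i},
\end{equation}
which is \cite[Eq.~(7)]{BLPC}. One may instead take the probability that an item is output given that it is non-defective, averaged over the items, as in \cite[Sec.~II]{BLPC}. This is the expected number of false alarms divided by $n(1-\delta)$. It is thus given by \eqref{eq:pfa} with the denominator $n-i$ replaced by $n(1-\delta)$.

\section{Definite Defective Detection Analysis}

In this section, the same procedure is continued for two more steps. This gives the DD enumerators and the average MD probability.

\begin{lemma}[Average enumerators under DD]\label{lem:dd}
For the regular ensemble $\Creg$,
\begin{multline}\label{eq:ddreg}
A^{\DD}_{i+j,j}=\sum_{k,b_1,b_2}\binom{n}{i,j,k,h}\binom{m}{b_0,b_1,b_2}r^{b_1}\\
\times\coeff{\varphi^i,x^{i\ell-b_1}}\,\coeff{\psi^h,y^eq^{b_1(r-1)}}\\
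\times\frac{\coeff{\gamma^{b_2},y^eu^{k\ell}x^{i\ell-b_1}}}
{\binom{N}{b_0r,\;j\ell,\;e,\;b_1(r-1),\;k\ell,\;i\ell-b_1,\;b_1}},
\end{multline}
where $h=n-i-j-k$, $b_0=m-b_1-b_2$, and
\begin{align*}
e&=b_2r+b_1-(i+j+k)\ell,\\
\varphi&=(1+x)^\ell-x^\ell,\qquad \psi=(1+y+q)^\ell-(y+q)^\ell,\\
\gamma&=(1+x+u+y)^r-(u+y)^r-r(1+x)y^{r-1}.
\end{align*}
For the irregular ensemble $\Cirreg$, we have $A^{\DD}_{i+j,j}=S_{i,j}(f,g)$ with
\begin{equation}\label{eq:dd}
\begin{aligned}
f={}&t_1\big((x+p)^d-x^d\big)+t_2v^d+u^d\\
&+(y+q+z)^d-(y+q)^d,\\
g={}&z^d+(x+v+u+y)^d-(u+y)^d\\
&-d(x+v)y^{d-1}+dpq^{d-1}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Continue from Step 2, that is, from \eqref{eq:comp} without the marks. The edges of PD items are those colored $x$ or $u$, and a positive test reads at least one $x$ and no $z$.

\emph{Step 3.} The solving tests are thus the right nodes that read a word of $dxy^{d-1}$. Let them recolor $x\to p$ and $y\to q$. Lemma~\ref{lem:rec} gives
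\begin{align*}
f&=(x+p)^d+u^d+(y+q+z)^d-(y+q)^d,\\
g&=z^d+(x+u+y)^d-(u+y)^d-dxy^{d-1}+dpq^{d-1}.
\end{align*}

\emph{Step 4.} The missed defectives are the left nodes that still read $x^d$. Let them recolor $x\to v$. Lemma~\ref{lem:rec} gives \eqref{eq:dd} without the marks.

Missed defectives now read $v^d$ and detected ones read a word of $(x+p)^d-x^d$, so Lemma~\ref{lem:avg} gives $A^{\DD}_{i+j,j}=S_{i,j}(f,g)$.

To write this out in the regular case, let $\bar\varphi,\bar\psi,\bar\gamma$ be $\varphi,\psi,\gamma$ made homogeneous of degrees $\ell,\ell,r$ by means of $p,z,v$, respectively. The coefficient of $t_1^it_2^j$ in $F$, and the polynomial $H$, are
\begin{gather*}
\textstyle\sum_k\binom{n}{i,j,k,h}\,\bar\varphi^{\,i}\,v^{j\ell}u^{k\ell}\,\bar\psi^{\,h},\\
\textstyle\sum_{b_1,b_2}\binom{m}{b_0,b_1,b_2}\,z^{b_0r}(rpq^{r-1})^{b_1}\,\bar\gamma^{\,b_2}.
\end{gather*}
In a common monomial, the first line fixes the exponents of $v,u$ and the second those of $z,p,q$. The exponent of $x$ is then $i\ell-b_1$, because $\bar\varphi^{\,i}$ has degree $i\ell$. That of $y$ is $e$, because the total is $N$. Setting $p=1$ in $\bar\varphi$, $z=1$ in $\bar\psi$, and $v=1$ in $\bar\gamma$ turns \eqref{eq:S} into \eqref{eq:ddreg}.
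\end{proof}

These are Lemmas 3 and 4 of \cite{BLPC}. In the latter, $z$ is set to $1$ and $v,y,q,u,x,p$ are the variables numbered $1,\dots,6$.

\smallskip
\textit{Summation Ranges}: The sums in \cite{BLPC} are restricted by inequalities. A nonzero term of our sums is realized by some graph and pattern, so any inequality valid for all graphs and patterns may be imposed. Here $k$ counts the non-defective PD items, and $b_0,b_1,b_2$ count the negative, solving, and other positive tests. The inequalities in \cite{BLPC} follow by counting edges, using the degree bounds and three facts: each non-PD item meets a negative test, each positive test meets a defective item, and each detected item has its own solving test. The one exception is a misprint in \cite[Lemma 3]{BLPC}, where $n-j-k\le b_0r$ should read $n-i-j-k\le b_0r$ (see Section~\ref{sec:ex}).

\smallskip
\textit{A Shorter Formula}: The colors $q$ and $v$ serve only to match \cite{BLPC}. Recolor just $x\to p$ in Step 3 and omit Step 4. Then Lemma~\ref{lem:avg} gives $A^{\DD}_{i+j,j}=S_{i,j}(f,g)$ with
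\begin{align*}
f&=t_1\big((x+p)^d-x^d\big)+t_2x^d+u^d+(y+z)^d-y^d,\\
g&=z^d+(x+u+y)^d-(u+y)^d+d(p-x)y^{d-1}.
\end{align*}
For irregular ensembles, this sum has four free indices instead of six.

\subsection{Misdetection Probability}

Weighting the patterns as in \eqref{eq:pfa}, the expected fraction of defective items that DD misses is
\begin{equation}\label{eq:pmd}
P^{\DD}_{\mathsf{MD}}=\sum_{a=1}^n\sum_{j=1}^{a}\frac ja\,
A^{\DD}_{a,j}\,\delta^a(1-\delta)^{n-a},
\end{equation}
which is \cite[Eq.~(18)]{BLPC}. The per-item conditional probability is obtained by replacing the denominator $a$ with $n\delta$.

\section{Examples of Application}\label{sec:ex}

We check the formulas and the conventions on two ensembles small enough to treat by hand.

In $\mathscr P^{(3)}_{2,3}$, a single defective item sends both edges to one test with probability $2/5$, and then there is no false alarm. Otherwise there are two. So $A^{\COMP}_{1,0}=6/5$, in agreement with the value $3\cdot2\cdot4\cdot3/60$ from \eqref{eq:compreg}. Without parallel edges the answer would be $0$. The doubly attached item is the only PD neighbor of its test, yet \eqref{eq:ddreg} gives $A^{\DD}_{1,0}=0$. The formulas thus require parallel edges to be both allowed and counted with multiplicity. Also $A^{\COMP}_{1,2}=9/5$ and $A^{\COMP}_{2,1}=3$. At $\delta=1/2$, \eqref{eq:pfa} gives $3/5$ while the per-item probability is $11/20$, so the two normalizations differ.

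In $\mathscr P^{(6)}_{2,3}$, a single defective item meets two distinct tests with probability $9/11$. The other items pair up the remaining ten right sockets uniformly, and six of these lie at negative tests. A given positive test is solving with probability $\frac69\cdot\frac57=\frac{10}{21}$, and both are with probability $\frac{10}{21}\cdot\frac45=\frac8{21}$. Hence
\[
A^{\DD}_{1,0}=6\cdot\frac9{11}\cdot\frac{20-8}{21}=\frac{216}{77}.
\]
This agrees with \eqref{eq:ddreg}, whose nonzero terms $(k,b_1,b_2)=(0,2,0)$ and $(1,1,1)$ equal $144/77$ and $72/77$.

In the same ensemble, let the six items lie in the test pairs $12,12,13,24,34,34$, with the last three items defective. Then $(i,j,k)=(1,2,0)$ and $b_0=1$, so $n-j-k=4>3=b_0r$. The misprinted range would discard this positive contribution.

\section{Conclusions}

The average COMP and DD enumerators of \cite{BLPC}, and the resulting FA and MD probabilities, were derived for regular and irregular ensembles from one recoloring rule and the standard socket count. The COMP enumerators appear halfway through the four-step derivation of the DD enumerators, and stopping after three steps gives a shorter DD formula.

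\end{document}
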